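# A Short Proof of the Approximation Theorem for Tree Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kearns, Littman and Singh on computing approximate Nash equilibria of graphical games on trees. It rests on a single rounding lemma whose error does not depend on the degree, and so it shows that, at any fixed accuracy, their algorithm can be run in time polynomial in the size of the game.

## 1 INTRODUCTION

In a *graphical game*, each of $n$ players sits at a vertex of a graph and is paid according to the actions taken in its neighborhood. With two actions per player and neighborhoods of size at most $k$, such a game is described by at most $n2^k$ numbers.

The main result of Kearns, Littman and Singh (2001, Theorem 5) concerns trees. Their algorithm **ApproximateTreeNash** confines mixed strategies to multiples of a small number $\tau$ and passes tables along the edges. The theorem says that the algorithm finds an $\epsilon$-Nash equilibrium, that its tables contain one within $\tau$ of every exact equilibrium, and that its running time is polynomial in $1/\epsilon$, $n$ and $2^k$.

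Earlier proofs move an exact equilibrium to the *nearest* grid point, and then estimate how $k$ rounding errors accumulate in a payoff. Our observation is that on a tree they need not accumulate. Working outward from the root, each player finds itself and at most one adjacent player already rounded, and is free to round the others. It takes them in turn and rounds each up or down, *whichever opposes its current error*. The error then never exceeds the bound for a single step.

This removes the main estimate of the earlier proofs, since we never compare two products of probabilities or two product distributions. We need only affine functions of one variable. One short lemma replaces the three lemmas of the original, and a brief induction replaces its analysis of conditional equilibria on subtrees. The argument also gives more: every $\tau\le\epsilon/4$ works, whatever the degree, and the coarsest such grid gives running time $O(n(12/\epsilon)^k)$.

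Two phrases in the original statement need care. "Polynomial in $1/\epsilon$, $n$ and $2^k$" must mean polynomial in each when the others are fixed. The distance $\tau$, which the original gives in $L_1$ norm, must be measured player by player. Section 6 shows that the stronger readings are false for this algorithm, and that a finer grid supplies an $L_1$ guarantee if one is wanted.

## 2 RELATED WORK

The model and the algorithm are due to Kearns et al. (2001), whose analysis takes $\tau$ of order $\epsilon/(2^k k\log k)$. Ortiz (2002; 2020) showed by an algebraic argument that order $\epsilon/k$ suffices, and Daskalakis and Papadimitriou (2008) independently obtained a comparable bound. These are the simplest earlier analyses we know, and their rounding bounds hold on every graph.

None of them, however, gives a running time polynomial in $2^k$. As Ortiz points out, for fixed $\epsilon$ the original grid leads to time $2^{O(k^2)}$ per vertex, and the improved grid to $k^{O(k)}$. Feige, Krauthgamer and Naor (2008) list the remaining gap as an open problem. Ortiz and Irfan (2017) state a fully polynomial scheme for trees, based on a different and more elaborate algorithm that also discretizes partial sums of payoffs. We neither use nor reprove that result.

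Choosing each step to oppose a running error is a standard device from discrepancy theory. In game theory, Daskalakis and Papadimitriou (2008) round equilibria of anonymous games so as to nearly preserve sums without enlarging supports. Arieli and Babichenko (2017) ask for which classes of games some corner of the grid cell around an equilibrium must be an approximate equilibrium, on a grid independent of the number of players. They relate this question to discrepancy and show that the property fails for general games. Our proof shows that it holds for two-action tree games.

## 3 PRELIMINARIES

A *tree game* $(G,\mathcal M)$ has one player for each of the $n\ge2$ vertices of a tree $G$. Each player has actions 0 and 1. The *neighborhood* of $V$ consists of $V$ and the vertices adjacent to it, and $k$ is the largest size of a neighborhood. The payoff to $V$ is given by a matrix $M_V$ indexed by the actions in its neighborhood. As in the original theorem, payoffs lie in $[-1,1]$.

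A *mixed strategy* $p_V\in[0,1]$ is the probability that $V$ plays 1, and players randomize independently. A mixed strategy is an $\epsilon$-*best response* if no change to it raises the player's expected payoff by more than $\epsilon$. A joint strategy $\vec p$ is an $\epsilon$-*Nash equilibrium* if every player is using an $\epsilon$-best response, and a *Nash equilibrium* if this holds with $\epsilon=0$. The only outside result we use is that every finite game has a Nash equilibrium (Nash 1951).

Let $\Delta_V$ be the expected payoff to $V$ from action 1 minus that from action 0, viewed as a function of the mixed strategies of the adjacent players. By switching from mixed strategy $v$ to $x$, player $V$ gains exactly
$$(x-v)\,\Delta_V. \tag{1}$$
The function $\Delta_V$ is affine in each argument and takes values in $[-2,2]$, so its slope in any one argument is at most 4 in absolute value.

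For $1/\tau$ a positive integer, the *grid* is $\{0,\tau,2\tau,\dots,1\}$. The *roundings* of $a\in[0,1]$ are $\tau\lfloor a/\tau\rfloor$ and $\tau\lceil a/\tau\rceil$. In particular, rounding leaves 0 and 1 unchanged.

## 4 TREE ALGORITHM

We recall the algorithm in Figure 1, keeping the original terminology. Fix a root. The vertex adjacent to $V$ in the direction of the root is its *child* $W$, and the other adjacent vertices are its *parents* $U_1,\dots,U_d$. We write $w$, $v$ and $\vec u=(u_1,\dots,u_d)$ for the strategies of these players. If $V$ has no parents, $\vec u$ is the empty vector. If $V$ is the root, every mention of $W$ and $w$ is to be dropped.

> Algorithm **ApproximateTreeNash**
> Inputs: a tree game, an accuracy $\epsilon$ and a grid spacing $\tau$.
>
> 1. (**Downstream Pass**) Visit each vertex $V$ after its parents. For each grid pair $(w,v)$, list as *witnesses* all grid vectors $\vec u$ such that
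>
>    (a) $T_{U_i}(v,u_i)=1$ for every $i$, and
>
>    (b) $v$ is an $\epsilon$-best response to $(w,\vec u)$.
>
>    Set $T_V(w,v)=1$ if there is a witness, and $T_V(w,v)=0$ otherwise.
>
> 2. (**Upstream Pass**) Assign the root any value whose table entry is 1. Visit each vertex $V$ after its child. If $W$ and $V$ have been assigned $w$ and $v$, choose any witness $\vec u$ for $(w,v)$ and assign $u_i$ to each $U_i$. When all vertices have been visited, output the assignment.

Figure 1: The algorithm of Kearns et al. (2001).

We say that the tables and witness lists *contain* a joint strategy if some run of the upstream pass outputs it.

Suppose the root's table has an entry 1. By (a), the upstream pass reaches each vertex with $T_V(w,v)=1$, so a witness is always available. Since $G$ is a tree, each vertex is assigned exactly one value. By (b), the output is an $\epsilon$-Nash equilibrium.

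At each vertex the algorithm examines at most $(1/\tau+1)^k$ triples $(w,v,\vec u)$. Each test takes $O(2^k)$ operations, by averaging out the indices of $M_V$ one at a time. The running time[^1] is therefore
$$O\big(n\,(2/\tau+2)^k\big). \tag{2}$$

[^1]: We count arithmetic operations. For rational inputs, all numbers that arise have length polynomial in the input length and $\log(1/\tau)$.

## 5 APPROXIMATION THEOREM

It remains to show that the root's table has an entry 1, and that every equilibrium is represented. Fix any Nash equilibrium $\vec p$, and let $\tau\le\epsilon/4$.

**Lemma 1** *For any vertex $V$ and any roundings $w,v$ of $p_W,p_V$, there are roundings $u_i$ of the $p_{U_i}$ such that $v$ is an $\epsilon$-best response to $(w,\vec u)$.*

**Proof:** Let $\Delta^*$ be the value of $\Delta_V$ at $\vec p$. We round the arguments of $\Delta_V$ one at a time and follow the error $e=\Delta_V-\Delta^*$. It starts at 0, and each step changes it by at most $4\tau\le\epsilon$. First replace $p_W$ by $w$, which leaves $|e|\le\epsilon$. Then take the parents in turn. Since $p_{U_i}$ lies between its roundings and $\Delta_V$ is affine in this argument, one rounding does not increase $e$ and one does not decrease it. Take the former if $e\ge0$ and the latter if $e<0$. Either way, $|e|\le\epsilon$ still holds.

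Now $p_V$ is a best response at $\vec p$. If $0<p_V<1$, this forces $\Delta^*=0$, and otherwise $v=p_V$. In both cases $(x-v)\Delta^*\le0$ for all $x\in[0,1]$. By (1), the gain from switching to $x$ against $(w,\vec u)$ is thus $(x-v)(\Delta^*+e)\le|e|\le\epsilon$. $\square$

We claim that for every $V$ and all roundings $w,v$ of $p_W,p_V$, the vector $\vec u$ of Lemma 1 is a witness, so that $T_V(w,v)=1$. Condition (b) is the conclusion of the lemma. Condition (a) holds by induction from the leaves, because $v,u_i$ are roundings of $p_V,p_{U_i}$.

Since some equilibrium $\vec p$ exists, the root's table has an entry 1. Moreover, the upstream pass may start from a rounding at the root and choose these witnesses throughout, and then each player $V$ receives a rounding of $p_V$. Finally, if $\epsilon\le1$ and $\tau=1/\lceil4/\epsilon\rceil$, then $2/\tau+2\le12/\epsilon$ in (2). Together with Section 4, this proves the theorem.

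**Theorem 2** *Let $(G,\mathcal M)$ be a tree game, let $\epsilon>0$, and let $\tau\le\epsilon/4$ be any grid spacing. Then* **ApproximateTreeNash** *outputs an $\epsilon$-Nash equilibrium in time $O(n(2/\tau+2)^k)$. For every Nash equilibrium $\vec p$, its tables and witness lists contain an $\epsilon$-Nash equilibrium $\vec q$ with $|q_V-p_V|<\tau$ for all $V$.*

*For $\epsilon\le1$ and $\tau=1/\lceil4/\epsilon\rceil$, the running time is*
$$O\big(n\,(12/\epsilon)^k\big)=O\big(n\,(2^k)^{\log_2(12/\epsilon)}\big).$$
*For fixed $k$, this is polynomial in $n$ and $1/\epsilon$. For fixed $\epsilon$, it is polynomial in $n$ and $2^k$, and hence in the size of the game, with no restriction on the degree.*

The original theorem requires $\tau\le\epsilon/(2^{k+2}k\log k)$, so Theorem 2 covers every grid allowed there.

## 6 EXTENSIONS AND LIMITS

The proof is now complete. The following examples explain the form of the statement.

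**Running Time.** Take a star with $n=k$ vertices and all payoffs zero. Every joint strategy is an equilibrium, so the witness lists at the center hold all $(1/\tau+1)^k$ grid points. Pruning cannot help much: by volume, at least $(2\tau)^{-k}$ points are needed to come within $\tau$ of every point of $[0,1]^k$ in each coordinate. For $\tau\le\epsilon=2^{-k}$ this is at least $2^{k(k-1)}$, whereas any fixed polynomial in $1/\epsilon$, $n$ and $2^k$ is $2^{O(k)}$. So no single polynomial in all three quantities bounds the running time. On the original grid, the same count is $2^{\Omega(k^2)}$ even for fixed $\epsilon$.

**Distance in $L_1$.** In the same game with $n\ge3$, the equilibrium $(\tau/2,\dots,\tau/2)$ is at $L_1$ distance at least $n\tau/2>\tau$ from every grid point. So the bound $\tau$ cannot hold for the sum over all players. To guarantee $L_1$ distance at most $\delta$, apply Theorem 2 with $1/\tau=\lceil\max(4/\epsilon,\,n/\delta)\rceil$. For fixed $k$, the time is then polynomial in $n$, $1/\epsilon$ and $1/\delta$.

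**Nearest Rounding.** No sharper analysis of the nearest grid point could give Theorem 2. Take a star on $k$ vertices whose leaves have zero payoffs. The center earns $1/2$ from action 0. From action 1 it earns 1 if all leaves play 0, and nothing otherwise. Let each leaf use the mixed strategy $\tau/3$, and let the center play 0. If $k-1\ge3/\tau$, then $(1-\tau/3)^{k-1}<1/2$, so this is an equilibrium. At the nearest grid point everyone plays 0, and the center can gain $1/2$. For $\epsilon<1/2$, nearest rounding therefore needs $\tau<3/(k-1)$, and the algorithm then examines $k^{\Omega(k)}$ triples.
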